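# The blind spot of Bhati–Kattumannil-type goodness-of-fit tests for the Lévy distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lévy sample, $P\big(aX_1+bX_2\le(\sqrt a+\sqrt b)^2X_3\big)=1/2$ for all $a,b>0$. The generalized Bhati–Kattumannil statistics test these equalities. We show that even all of them together do not characterize the Lévy distribution, and give an explicit counterexample. We then admit all comparisons between two linear forms that are equidistributed under the null hypothesis. A continuous law on $(0,\infty)$ passes them all if and only if its Laplace transform is a Lévy transform times an even entire function. Comparisons of three observations with two already force this form, without moment assumptions. We find sharp exponents for the behaviour of these laws at zero. We also determine the supremum of the local efficiencies of linear combinations of such statistics when at least three summands are allowed. It does not grow beyond three summands, it vanishes on an explicit infinite-dimensional space of scores, and it is below $0.67$ for the shift alternative.

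***MSC Classification 2020*** 62E10, 62G10, 62G20, 60E07

## 1 Introduction

The Lévy distribution is the positive stable law of index $1/2$. With the location fixed at zero, it has density
$$f(x;\lambda)=\sqrt{\frac{\lambda}{2\pi}}\;x^{-3/2}e^{-\lambda/(2x)},\qquad x>0,\ \lambda>0,$$
and Laplace transform $e^{-\sqrt{2\lambda t}}$. It is the only continuous law on $(0,\infty)$ whose independent copies satisfy
$$\frac{aX_1+bX_2}{(\sqrt a+\sqrt b)^2}\overset{d}{=}X_3\qquad\text{for all }a,b>0 \tag{1}$$
(see [1]).

Bhati and Kattumannil [4] based a goodness-of-fit test on the case $a=b=1$. Their statistic estimates the probability that the left side of (1) does not exceed the right side. Lukić and Milošević [9] extended it to arbitrary $a,b$, and observed that its local Bahadur efficiency against their alternatives hardly depends on the weights. They also introduced tests based on empirical Laplace transforms. Later proposals are compared in [11].

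A single scalar equation cannot be expected to identify a distribution; see [3] for a recent instance concerning the Pareto law. The statistics of [9], however, check a continuum of equations:
$$P\Big(\frac{aX_1+bX_2}{(\sqrt a+\sqrt b)^2}\le X_3\Big)=\frac12\qquad\text{for all }a,b>0. \tag{2}$$
Does (2) characterize the Lévy law? If it did, a supremum over the weights would give an omnibus test that needs no estimate of $\lambda$. To our knowledge, this question has not been considered.

The answer is negative, and it stays negative if any number of summands is allowed on each side. For this larger family of comparisons we describe exactly the continuous laws on $(0,\infty)$ that escape detection. We also find the efficiency that is lost against local alternatives.

The closest earlier result that we know is due to Burdick [6]. He proved that i.i.d. variables with a fractional moment are symmetric if $P(X_1+cX_2>0)=1/2$ for all real $c$. One step of our proof is a variant of this statement, but in our setting the fractional moment follows from the hypothesis. Two other ideas are borrowed. Symmetric noise preserves the phase of a characteristic function modulo $\pi$, a fact used in deconvolution [7]. Holomorphic functions with a common boundary argument are a classical subject in the theory of Hardy spaces [8].

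Section 2 introduces the statistics and the counterexample. Section 3 describes the undetectable laws, and Section 4 deals with efficiency. Open questions are listed in Section 5. The theorems are proved in Appendix A.

We write $F_0$ and $f_0$ for the Lévy distribution function and density with $\lambda=1$. The class of continuous distribution functions on $(0,\infty)$ is denoted by $\mathcal C$. For $G\in\mathcal C$, the variables $X,X_1,X_2,\dots$ are independent with law $G$, and $L(t)=Ee^{-tX}$, $\phi(u)=Ee^{iuX}$. Square roots are principal, and the constant $C$ may change from line to line.

## 2 On the generalized Bhati–Kattumannil statistics

Let $\mathbf p=(p_1,\dots,p_k)$ and $\mathbf q=(q_1,\dots,q_l)$ be probability vectors. We call the pair a *comparison of type $(k,l)$*. Zero entries are allowed, so each type contains all smaller ones. Put
$$\Delta_G(\mathbf p,\mathbf q)=P\Big(\sum_{i=1}^k p_i^2X_i\le\sum_{j=1}^l q_j^2X_{k+j}\Big)-\frac12. \tag{3}$$
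For $G\in\mathcal C$ ties have probability zero. For a Lévy law the two sums are i.i.d., so $\Delta_G=0$.

Let $I_n(\mathbf p,\mathbf q)$ be the U-statistic that estimates (3). It is scale free. Condition (2) says that $\Delta_G$ vanishes on type $(2,1)$, with $p_1=\sqrt a/(\sqrt a+\sqrt b)$. The statistic $\bar I_n^{[a,b]}$ of [9], averaged over ordered pairs, differs from the corresponding $I_n$ by $O(1/n)$ uniformly in $a,b$.

**Example.** For $0<\theta\le1/330$ let
$$g_\theta(x)=f_0(x)+4\theta f_0''(x)=f_0(x)\Big(1+\theta\,\frac{1-10x+15x^2}{x^4}\Big). \tag{4}$$
The polynomial $y^4-10y^3+15y^2$ has its minimum at $y=(15+\sqrt{105})/4$, where it exceeds $-330$. Hence $g_\theta>0$. All derivatives of $f_0$ vanish at zero, so the Laplace transform of $g_\theta$ is
$$(1+4\theta t^2)e^{-\sqrt{2t}}.$$
Thus $g_\theta$ is a probability density, and it is not a Lévy density. Its characteristic function is
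$$\phi(u)=(1-4\theta u^2)e^{-\sqrt u}\,e^{i\sqrt u},\qquad u\ge0.$$
In the characteristic function of $\sum p_i^2X_i-\sum q_j^2X_{k+j}$, the factors $e^{ip_i\sqrt u}$ and $e^{-iq_j\sqrt u}$ cancel. This difference is therefore symmetric, and $\Delta_G=0$ for every comparison of every type. In particular, (2) holds.

The departure from the null hypothesis is visible. For $\theta=1/330$ the density almost vanishes near $x=0.16$, and the distribution function exceeds $F_0$ by about $0.04$ at $x=1/8$.

On the whole line one could simply add symmetric noise to a Lévy variable, but that destroys positivity. The example instead convolves $f_0$ with the signed symmetric kernel $\delta_0+4\theta\delta_0''$, which is supported at zero.

## 3 The class of undetectable distributions

Our main result shows that every law passing all comparisons arises in a similar way.

**Theorem 1.** *For $G\in\mathcal C$ the following are equivalent.*

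*(a) $\Delta_G=0$ for all comparisons of type $(3,2)$.*

*(b) $\Delta_G=0$ for all comparisons of all types.*

*(c) For some $\lambda>0$, the variable $X-Z$ is symmetric about zero, where $Z$ is independent of $X$ and has density $f(\cdot\,;\lambda)$.*

*(d) For some $\lambda>0$ and some even entire function $r$,*
$$L(t)=e^{-\sqrt{2\lambda t}}\,r(t),\qquad t\ge0.$$

Denote by $\mathcal B_\lambda$ the class of laws satisfying (d) with a given $\lambda$, and put $\mathcal B=\bigcup_{\lambda>0}\mathcal B_\lambda$. By scaling, it is enough to study $\mathcal B_1$. Its members all have the Lévy tail at infinity, but their behaviour at zero varies widely.

**Theorem 2.** *Let $G\in\mathcal B_1$, with $r(t)=\sum_{j\ge0}c_jt^{2j}$.*

*(i) $G$ has density $g=\sum_{j\ge0}c_jf_0^{(2j)}$, where the series converges locally uniformly on $(0,\infty)$. Moreover, $g(x)/f_0(x)=1+O(x^{-2})$ as $x\to\infty$.*

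*(ii) If $G(x)=o\big(x^{-4}F_0(x)\big)$ as $x\to0$, then $G=F_0$. Here $o$ cannot be replaced by $O$.*

*(iii) $G(x)=O(x^\gamma)$ as $x\to0$, for every $\gamma<1/2$. The exponent $1/2$ is sharp: for every $\gamma>1/2$, some member of $\mathcal B_1$ has $g(x)\sim cx^{\gamma-1}$ as $x\to0$, with $c>0$.*

In particular, some undetectable laws have a density that is unbounded at zero, where the Lévy density vanishes to infinite order.

We now turn to testing. Fix a type $(k,l)$ and let $M_n=\sup|I_n(\mathbf p,\mathbf q)|$, with the supremum over all comparisons of that type.

**Theorem 3.** *Let the critical values $d_n>0$ be bounded and bounded away from zero.*

*(i) If $G\in\mathcal B$, then $\sqrt nM_n$ converges in distribution and $\limsup_n P(\sqrt nM_n>d_n)<1$.*

*(ii) If $k\ge3$, $l\ge2$ and $G\in\mathcal C\setminus\mathcal B$, then $P(\sqrt nM_n>d_n)\to1$.*

For $k\ge2$, the null quantiles of $\sqrt nM_n$ at a fixed level form such a sequence $d_n$. They are bounded by (i). They are bounded away from zero because $M_n$ dominates the absolute value of the Bhati–Kattumannil statistic, which is non-degenerate [4, 9]. Hence maximizing the statistics of [9] over the weights does not give a universally consistent test.

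**Remark 1.** The Laplace-transform statistics of [9] are based on the identity $L(t)=L(t/4)^2$. This single identity also has non-Lévy solutions, the classical semistable laws [12, §§13–14]. None of them belongs to $\mathcal B$. Indeed, on $\mathcal B$ the identity reads $r(t)=r(t/4)^2$. If $c_j$ were the first nonzero coefficient with $j\ge1$, we would get $c_j=2\cdot16^{-j}c_j$. So only the Lévy laws pass both checks.

**Remark 2.** Theorem 1 holds for every index $\alpha\in(0,1)$. One replaces the squared weights in (3) by their $1/\alpha$-th powers, and the Lévy law by the stable law with transform $e^{-(\lambda t)^\alpha}$. The resulting class again contains non-stable laws. The changes in the proof are given in Appendix A.

## 4 Asymptotic efficiency

Let $H$ be the space of real functions in $L^2(F_0)$ with mean zero. Consider a family of alternatives $g(x;\theta)$ with $g(x;0)=f_0(x)$ and score $h=\partial_\theta\log g(\cdot\,;0)\in H$. Define
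$$e_\zeta(x)=\zeta\exp\Big(\frac{1-\zeta^2}{2x}\Big),\qquad h_j=\Big(-\frac{\partial}{\partial\zeta}\Big)^je_\zeta\Big|_{\zeta=1}.$$
The function $h_j$ is a polynomial of degree $j$ in $y=1/x$. We have $h_0=1$ and
$$h_1=y-1,\quad h_2=y^2-3y,\quad h_3=y^3-6y^2+3y,\quad h_4=y^4-10y^3+15y^2.$$
Up to constant factors, $h_1$ is the scale score and $h_2$ is the shift score. The score of (4) is $h_4$. We write $\tilde h$ for the component of $h$ orthogonal to $h_1$.

If $A$ is the event in (3), the influence function of $I_n(\mathbf p,\mathbf q)$ under $F_0$ is
$$\psi_{\mathbf p,\mathbf q}(x)=\sum_{i=1}^{k+l}\Big(P(A\mid X_i=x)-\frac12\Big).$$
Take a finite linear combination of such statistics, with influence function $\psi\neq0$. For $h\in H$ with $\tilde h\ne0$, we define its local efficiency by
$$\operatorname{eff}(\psi,h)=\frac{\langle\psi,h\rangle^2}{\|\psi\|^2\,\|\tilde h\|^2}.$$
Under the regularity conditions of [10], this is the local Bahadur efficiency used in [9]. Let $E_{k,l}(h)$ be its supremum over all such combinations of type $(k,l)$. The combination may thus be tailored to the alternative.

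**Theorem 4.** *Let $N$ be the closed linear span of $h_1$ and $h_4,h_8,h_{12},\dots$ in $H$. Let $h\in H$ with $\tilde h\neq0$.*

*(i) For all $k\ge3$ and $l\ge1$,*
$$E_{k,l}(h)=\frac{\operatorname{dist}(h,N)^2}{\|\tilde h\|^2}.$$

*(ii) If $h(x)=o(x^{-4})$ as $x\to0$, then $E_{3,1}(h)>0$.*

*(iii) Always $E_{2,1}(h)=E_{2,2}(h)$. For $h=2h_3-3h_2$ this value is zero, while $E_{3,1}(h)>0$.*

So a third summand detects directions that every pair $(a,b)$ misses, and further summands add nothing locally. The score in (iii) is bounded below, so it comes from the densities $f_0(1+\theta h)$ with small $\theta\ge0$.

As an illustration we treat the shift alternative. Under $F_0$ we have $EX^{-j}=(2j-1)!!$, which gives
$$\|h_1\|^2=2,\quad\langle h_1,h_2\rangle=6,\quad\|h_2\|^2=42,$$
$$\langle h_1,h_4\rangle=120,\quad\langle h_2,h_4\rangle=2160,\quad\|h_4\|^2=415800.$$
Hence $\|\tilde h_2\|^2=24$, $\langle\tilde h_2,\tilde h_4\rangle=1800$ and $\|\tilde h_4\|^2=408600$. Since $N$ contains $h_1$ and $h_4$, every type satisfies
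$$E_{k,l}(h_2)\le1-\frac{1800^2}{24\cdot408600}=\frac{152}{227}<0.67 .$$

## 5 Concluding remarks

Taken together, the comparisons (3) determine the phase of the characteristic function modulo $\pi$, and nothing more. Positivity of the observations makes the remaining factor entire, but does not make it constant. Statistics of this kind should therefore be paired with one that also responds to the modulus, such as the supremum-type Laplace statistic of [9].

Three questions remain open. We have not determined the full solution set of the two-summand condition (2). It contains $\mathcal B$, and Theorem 4(iii) suggests that it may be larger. We also do not know whether type $(3,1)$ suffices in Theorem 1, as it does locally. Finally, Theorem 2(iii) does not cover the endpoint $\gamma=1/2$.

## Appendix A – Proofs

We use the following consequence of the Schwarz reflection principle, and call it *boundary uniqueness*. A function that is continuous on a closed strip or half-plane, holomorphic inside, and zero on a boundary segment vanishes identically.

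**Lemma 1.** *Let $\mu$ be a finite real signed measure on $(0,\infty)$. Put $L(t)=\int e^{-tx}d\mu(x)$ for $\operatorname{Re}t\ge0$, and $\phi(u)=L(-iu)$. Suppose that, for some real $\kappa$, the function $e^{-i\kappa s}\phi(s^2)$ is real for all $s\ge0$. Then $r(t)=e^{\kappa\sqrt{2t}}L(t)$ extends to an even entire function, and $|r(t)|\le Ce^{|\kappa|\sqrt{2|t|}}$. If also $r(t)=o(t^2)$ as $t\to+\infty$, then $r$ is constant.*

*Proof.* The function $r$ is holomorphic for $\operatorname{Re}t>0$ and continuous up to the boundary, and $r(\bar t)=\overline{r(t)}$. Since $r(-is^2)=e^{\kappa(1-i)s}\phi(s^2)$, it is real on the imaginary axis. Reflection extends it to an entire function with $r(-\bar t)=\overline{r(t)}$. The two symmetries give $r(-t)=r(t)$. The growth bound is clear for $\operatorname{Re}t\ge0$, and so holds everywhere.

Under the last assumption, $(r(t)-r(0))/t^2$ is entire, has order at most $1/2$, and tends to zero at both ends of the real axis. By the Phragmén–Lindelöf principle it is bounded in the upper and lower half-planes. By Liouville's theorem it is zero. ∎

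**Proof of Theorem 1.**

(d)⇒(c). The function $r$ is even and has real Taylor coefficients, so it is real on the imaginary axis. The identity in (d) extends to $\operatorname{Re}t\ge0$. Hence $Ee^{iu(X-Z)}=e^{-2\sqrt{\lambda|u|}}r(-iu)$ is real.

(c)⇒(b). By (c), $\phi(u)$ is a real multiple of $e^{i\sqrt{\lambda u}}$ for $u\ge0$. The phases then cancel as in the Example.

(b)⇒(a) is trivial. We prove (a)⇒(d) in three steps.

*Step 1: a fractional moment.* Let $p\in[0,1]$, $0<\delta\le1/2$ and $S_p=p^2X_1+(1-p)^2X_2$. By (a), the events
$$A=\{S_p\le X_4\},\qquad B=\{(1-\delta)^2S_p+\delta^2X_3\le X_4\}$$
both have probability $1/2$. Hence $P(A\setminus B)=P(B\setminus A)$.

Choose $M$ with $P(X>M)\le1/4$. The event $A\setminus B$ contains $\{S_p\le X_4\le M,\ \delta^2X_3>M\}$, whose probability is at least $\frac14P(X>M/\delta^2)$. On $B\setminus A$ we have $1<S_p/X_4\le(1-\delta)^{-2}\le1+6\delta$. Therefore
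$$\tfrac14P(X>M/\delta^2)\le P(1<S_p/X_4\le1+6\delta). \tag{5}$$

For fixed observations, $S_p/X_4$ is a quadratic polynomial in $p$ with leading coefficient $(X_1+X_2)/X_4$. If the polynomial exceeds $1$ somewhere on $[0,1]$, this coefficient exceeds $1$. Completing the square shows that the set of $p\in[0,1]$ with $1<S_p/X_4\le1+6\delta$ has measure at most $2\sqrt{6\delta}$. Integrating (5) over $p$ gives
$$P(X>M/\delta^2)\le8\sqrt{6\delta}.$$
Thus $P(X>x)=O(x^{-1/4})$, and $EX^{1/5}<\infty$.

*Step 2: symmetry* (compare [6]). Fix $p$, and put $U=S_p-X_4$ and $W=X_5-X_3$. These variables are independent and almost surely nonzero, and $W$ is symmetric. For $c\ge0$, apply (a) to
$$\mathbf p=\frac{(p,1-p,c)}{1+c},\qquad\mathbf q=\frac{(1,c)}{1+c}.$$
This gives $P(U\le c^2W)=1/2$. With $V=U/|W|$, it reads $P(V\le c^2)+P(V\le-c^2)=1$. So $V$ is symmetric.

Let $m(z)=E[\operatorname{sgn}(U)|U|^z]$. By Step 1, $m$ is continuous on $0\le\operatorname{Re}z\le1/5$ and holomorphic inside. The symmetry of $V$ gives
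$$m(i\tau)\,E|W|^{-i\tau}=0,\qquad\tau\in\mathbb R.$$
The second factor is nonzero for small $\tau$, so $m\equiv0$ by boundary uniqueness. The laws of $\log|U|$ on $\{U>0\}$ and on $\{U<0\}$ thus have the same Fourier transform. Hence $U$ is symmetric.

*Step 3: the phase.* Put $\chi(s)=\phi(s^2)$. Step 2, applied for every $p$, shows that
$$\chi(s_1)\chi(s_2)\overline{\chi(s_1+s_2)}\in\mathbb R,\qquad s_1,s_2\ge0. \tag{6}$$
On a small interval $[0,T]$, the function $\chi$ has a continuous argument $\vartheta$ with $\vartheta(0)=0$. For $s_1+s_2\le T$, the continuous function $\vartheta(s_1)+\vartheta(s_2)-\vartheta(s_1+s_2)$ takes values in $\pi\mathbb Z$, so it is zero. Hence $\vartheta(s)=\kappa s$ for some real $\kappa$, and $e^{-i\kappa s}\chi(s)$ is real on $[0,T]$.

By boundary uniqueness for $L$, the closed zero set of $\chi$ contains no interval. So every $s\in(T,2T)$ can be written as $s_1+s_2$ with $s_1,s_2\in(0,T)$ and $\chi(s_1)\chi(s_2)\ne0$. By (6) and continuity, $e^{-i\kappa s}\chi(s)$ is real on $[0,2T]$. Repeating the argument covers $[0,\infty)$.

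Lemma 1 now gives $L(t)=e^{-\kappa\sqrt{2t}}r(t)$ with $r$ even and entire. In particular, $r(t)=1+O(t^2)$ at zero. If $\kappa<0$, then $L(t)>1$ for small $t>0$. If $\kappa=0$, then $EX=\lim_{t\downarrow0}(1-L(t))/t=0$. Both are impossible, so (d) holds with $\lambda=\kappa^2$. ∎

**Proof of Remark 2.** In Step 1 use $S_p=p^{1/\alpha}X_1+(1-p)^{1/\alpha}X_2$, and integrate over $p\in[1/3,2/3]$. On this interval the second derivative of $S_p/X_4$ is at least $c_\alpha(X_1+X_2)/X_4$, with $c_\alpha>0$. The set where $1<S_p/X_4\le1+C\delta$ again has measure $O(\sqrt\delta)$. This gives $P(X>x)=O(x^{-\alpha/2})$.

Step 2 is unchanged apart from the exponents. In Step 3 take $\chi(s)=\phi(s^{1/\alpha})$, and reflect the function $\exp\big(\kappa t^\alpha/\sin(\pi\alpha/2)\big)L(t)$. The other implications are proved as before.

A positive stable density $f$ is positive on $(0,\infty)$, and $f''$ has exactly two zeros there [13]. So $f''>0$ outside a compact subinterval, and $f+\theta f''$ is a density for small $\theta>0$. It corresponds to $r(t)=1+\theta t^2$. ∎

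From now on $w=\sqrt{2t}$. For $\zeta>0$ we have $e_\zeta f_0=f(\cdot\,;\zeta^2)$. By analytic continuation, $e_\zeta f_0$ has Laplace transform $e^{-\zeta w}$ whenever $|\arg\zeta|<\pi/4$. Consequently $h_jf_0$ has transform $w^je^{-w}$. Put
$$v_z=\frac14\sum_{j=0}^3e_{1-i^jz}.$$
When all four points $1-i^jz$ lie in that sector,
$$\int_0^\infty e^{-tx}v_z(x)f_0(x)\,dx=e^{-w}\cdot\frac14\sum_{j=0}^3e^{i^jzw}. \tag{7}$$
The last average is a power series in $w^4=4t^2$, hence an even entire function of $t$.

**Proof of Theorem 2.** The hypothesis of Lemma 1 holds with $\kappa=1$.

(i) The formula $L(t)=e^{-\sqrt{2t}}r(t)$ continues $L$ to the plane cut along the negative axis. Let $\operatorname{Re}t=-\sigma\le0$. Using $r(t)=e^{\sqrt{-2t}}L(-t)$ and $\operatorname{Re}\sqrt{2t}=\sqrt{|t|+\operatorname{Re}t}$, we get
$$|L(t)|\le\exp\big(\sqrt{|t|+\sigma}-\sqrt{|t|-\sigma}\big)\le\exp\big(2\sigma/\sqrt{|t|}\big).$$
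So, for fixed $x>0$, we have $|e^{tx}L(t)|\le e^x$ when $\operatorname{Re}t\le1$ and $|t|\ge4/x^2$. In the inversion formula
$$\int_0^xG(y)\,dy=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{tx}L(t)\,\frac{dt}{t^2},$$
we may therefore fold the contour into a loop around the negative axis. On the loop the integrand decays exponentially. We differentiate twice in $x$ and then collapse the loop onto the cut. Since $r$ is even, $G$ has density
$$g(x)=\frac1\pi\int_0^\infty e^{-xt}\sin(\sqrt{2t})\,r(t)\,dt. \tag{8}$$

For $r=1$ the right side is $f_0$, so for $r(t)=t^{2j}$ it is $f_0^{(2j)}$. Cauchy's estimates and Lemma 1 give $\sum|c_j|t^{2j}\le Ce^{2\sqrt t}$ for $t>0$. This justifies termwise integration, locally uniformly in $x$. Finally, $|r(t)-1|\le Ct^2e^{2\sqrt t}$, so $g(x)-f_0(x)=O(x^{-7/2})$ as $x\to\infty$.

(ii) Fix $\theta$ in (4), and let $G_\theta=F_0+4\theta f_0'$. As $x\to0$, we have $F_0\sim2x^2f_0$ and $f_0'\sim f_0/(2x^2)$. Hence $G_\theta\sim\theta x^{-4}F_0$, which proves the sharpness claim.

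Now suppose that $G=o(G_\theta)$ at zero. Given $\varepsilon>0$, choose $x_\varepsilon>0$ with $G\le\varepsilon G_\theta$ on $(0,x_\varepsilon)$. Then
$$0<L(t)=t\int_0^\infty e^{-tx}G(x)\,dx\le\varepsilon(1+4\theta t^2)e^{-\sqrt{2t}}+e^{-tx_\varepsilon}.$$
So $r(t)=o(t^2)$, and $r\equiv1$ by Lemma 1.

(iii) Substituting $r(t)=e^{\sqrt{2t}}L(t)$ in (8) gives $g(x)=\int K(x+y)\,dG(y)$, where
$$K(s)=\frac1\pi\operatorname{Im}\int_0^\infty w\,e^{-sw^2/2+(1+i)w}\,dw .$$
The same integral over the whole line equals $\sqrt{2\pi}(1+i)s^{-3/2}e^{i/s}$. Over the negative half-line it has modulus at most $1$. Hence
$$\Big|K(s)-\frac2{\sqrt\pi}\,s^{-3/2}\sin\Big(\frac1s+\frac\pi4\Big)\Big|\le\frac1\pi .$$
It follows that, for $0<\varepsilon<x$ and $y>0$,
$$\Big|\int_{\varepsilon+y}^{x+y}K(s)\,ds\Big|\le C\min\big(\sqrt{x+y},\ xy^{-3/2}\big)+Cx.$$
The first bound in the minimum comes from the substitution $u=1/s$ and the second mean value theorem. The second bound is immediate.

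Integrate against $dG(y)$, split the range at $y=\sqrt x$, and let $\varepsilon\to0$. For $x<1$ we obtain
$$G(x)\le Cx^{1/4}G(\sqrt x)+Cx\int_{\sqrt x}^\infty y^{-3/2}\,dG(y)+Cx .$$
Suppose that $G(y)\le Cy^\gamma$ for all $y>0$, with $0\le\gamma<1/2$. Integration by parts bounds the last integral by $Cx^{\gamma/2-3/4}$, so $G(x)\le Cx^{1/4+\gamma/2}$. Starting from $\gamma=0$ and iterating, we get exponents that increase to $1/2$.

For sharpness, fix $\gamma>1/2$ and define the real function
$$g_*(x)=2\gamma f_0(x)\int_0^1v_z(x)(1-z)^{2\gamma-1}\,dz .$$
The term $j=0$ of $v_z$ contributes a positive multiple of
$$x^{-3/2}\int_0^1\delta^{2\gamma}e^{-\delta^2/(2x)}\,d\delta\sim Cx^{\gamma-1},\qquad x\to0.$$
For $j=1,2,3$ we have $\operatorname{Re}(1-i^jz)^2\ge1-z$. These terms therefore contribute, in absolute value, at most
$$Cx^{-3/2}\int_0^1\delta^{2\gamma-1}e^{-\delta/(2x)}\,d\delta=O(x^{2\gamma-3/2})=o(x^{\gamma-1}).$$
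All four terms are $O(x^{-3/2})$ away from zero. So $g_*$ is positive near zero, and $|g_*|\le Cf_0$ elsewhere.

The same bounds justify Fubini's theorem. By (7), the transform of $g_*$ is $e^{-w}$ times an even entire function of $t$ that equals $1$ at zero. For small $\varepsilon>0$, the function $(1-\varepsilon)f_0+\varepsilon g_*$ is the required density. ∎

**Proof of Theorem 3.** (i) Up to centring, the kernels are indicators of half-spaces in $\mathbb R^{k+l}$. They form a bounded measurable Vapnik–Chervonenkis class. For such a class, the centred U-process multiplied by $\sqrt n$ converges weakly, in the supremum norm, to a tight centred Gaussian process $\xi$ [2]. Since $\Delta_G\equiv0$, the statistic $\sqrt nM_n$ converges in distribution to $\|\xi\|_\infty$.

A tight centred Gaussian law gives positive mass to every ball around zero. With $d=\inf_n d_n>0$, the portmanteau theorem yields
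$$\liminf_nP(\sqrt nM_n\le d_n)\ge P(\|\xi\|_\infty<d)>0.$$

(ii) By Theorem 1, $\Delta_G(\mathbf p,\mathbf q)\neq0$ for some comparison of type $(3,2)$. The law of large numbers for that U-statistic gives $\sqrt nM_n\to\infty$ almost surely. ∎

The next lemma identifies the scores that preserve the Lévy phase. From here on $G=F_0$. For $h\in H$ put
$$\rho_h(s)=e^{(1-i)s}E\big[h(X)e^{is^2X}\big],\qquad s\ge0.$$
In particular, $\rho_{h_j}(s)=((1-i)s)^j$.

**Lemma 2.** *If $h\in H$ and $\rho_h$ is real-valued, then $h$ lies in the closed span of $h_4,h_8,\dots$*

*Proof.* Assume $h\ne0$. By Lemma 1, $E[h(X)e^{-tX}]=e^{-w}R(w)$, where $R(w)=r(w^2/2)$ is entire of exponential type and $R(iw)=R(w)$. By the Cauchy–Schwarz inequality,
$$|R(w)|\le\|h\|\exp\Big(\operatorname{Re}w-\sqrt{\operatorname{Re}(w^2)/2}\Big),\qquad|\arg w|\le\pi/4. \tag{9}$$

We use Pólya's representation [5, Chapter 5]. There are a compact convex set $\Lambda$ and a function $\beta$, holomorphic off $\Lambda$, such that
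$$\max_{z\in\Lambda}\operatorname{Re}(zw)=\limsup_{\tau\to\infty}\frac{\log|R(\tau w)|}{\tau}\quad(w\neq0),\qquad R(w)=\frac1{2\pi i}\oint_\Gamma e^{zw}\beta(z)\,dz,$$
for every contour $\Gamma$ that winds once around $\Lambda$. The symmetry of $R$ gives $i\Lambda=\Lambda$.

Let $z\in\Lambda$, and write $1-z=\zeta_1+i\zeta_2$ with real $\zeta_1,\zeta_2$. Apply (9) along the ray through $w=\frac12(s_1+s_2)+\frac i2(s_2-s_1)$. This gives
$$(\zeta_1+\zeta_2)s_1+(\zeta_1-\zeta_2)s_2\ge\sqrt{2s_1s_2},\qquad s_1,s_2\ge0.$$
Hence $\zeta_1>|\zeta_2|$ and $\zeta_1^2-\zeta_2^2\ge1/2$. Thus $1-\Lambda$ lies in the closure of
$$\Omega=\{\zeta:\operatorname{Re}\zeta>0,\ \operatorname{Re}\zeta^2>1/2\}.$$
The set $\Omega$ is open, convex and contains $1$. Therefore
$$D=\{z:1-i^jz\in\Omega\text{ for }j=0,1,2,3\}$$
is open and convex, contains $0$, and contains $p\Lambda$ for every $0<p<1$.

The map $\zeta\mapsto e_\zeta$ is holomorphic from $\Omega$ into complex $L^2(F_0)$. So $z\mapsto v_z$ is holomorphic on $D$, with Taylor series $\sum_{j\ge0}h_{4j}z^{4j}/(4j)!$ at zero. Let $N_0$ be the closed complex span of $1,h_4,h_8,\dots$ By the identity theorem, $v_z\in N_0$ for all $z\in D$.

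For $0<p<1$, choose $\Gamma$ with $p\Gamma\subset D$, and put
$$h^{(p)}=\frac1{2\pi i}\oint_\Gamma v_{pz}\,\beta(z)\,dz\in N_0 .$$
By (7), $E[h^{(p)}(X)e^{-tX}]=e^{-w}R(pw)$. The variable $S_p=p^2X_1+(1-p)^2X_2$ has law $F_0$, and also $E[h(X_1)e^{-tS_p}]=e^{-w}R(pw)$. By uniqueness of Laplace transforms, $h^{(p)}(S_p)=E[h(X_1)\mid S_p]$. In particular, $\|h^{(p)}\|\le\|h\|$.

The functions $e^{-tx}$, $t>0$, span a dense subspace of $L^2(F_0)$. Hence $h^{(p)}\to h$ weakly as $p\to1$, and so $h\in N_0$. Finally, $h$ and $h_4,h_8,\dots$ are real and orthogonal to the constants, which proves the lemma. ∎

**Proof of Theorem 4.** For $h\in H$ and $p\in[0,1]$ let
$$\Psi_h(p)=E\big[h(X_1)\,\mathbf 1\{p^2X_1+(1-p)^2X_2\le X_3\}\big].$$
This function is continuous, and $\Psi_h(0)=0$. By stability and $Eh(X)=0$,
$$\langle\psi_{\mathbf p,\mathbf q},h\rangle=\sum_{i=1}^k\Psi_h(p_i)-\sum_{j=1}^l\Psi_h(q_j). \tag{10}$$

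For $x\ne0$ we have $\mathbf 1\{x\le0\}=\frac12-\frac1\pi\int_0^\infty\sin(ux)\,du/u$, and the truncated integrals are uniformly bounded. Also
$$E\big[h(X_1)e^{is^2(S_p-X_3)}\big]=e^{-2s}\rho_h(ps).$$
Substituting $u=s^2$ and rescaling, we get
$$\Psi_h(p)=-\frac2\pi\int_0^\infty e^{-2s/p}\operatorname{Im}\rho_h(s)\,\frac{ds}s,\qquad0<p\le1. \tag{11}$$
The integral converges absolutely, because
$$|\rho_h(s)|\le e^s\|h\|\,\big(E|e^{is^2X}-1|^2\big)^{1/2}\le Ce^s\sqrt s.$$
From (11),
$$\Psi_{h_j}(p)=p^j/\pi\quad(j=1,2,3),\qquad\Psi_{h_{4j}}\equiv0\quad(j\ge1). \tag{12}$$

(i) By (10) and (12), $N$ is orthogonal to every influence function of every type.

Conversely, let $h\in H$ be orthogonal to all influence functions of type $(3,1)$. Then $\Psi_h(p_1)+\Psi_h(p_2)+\Psi_h(p_3)=\Psi_h(1)$ for every probability vector $(p_1,p_2,p_3)$. Comparing with $(p_1+p_2,0,p_3)$ shows that $\Psi_h$ is additive, and hence linear. By (12), there is a constant $c$ such that $h^*=h-ch_1$ has $\Psi_{h^*}\equiv0$. By (11) and uniqueness of Laplace transforms, $\rho_{h^*}$ is real. Lemma 2 gives $h\in N$.

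Thus, for $k\ge3$ and $l\ge1$, the closed span of the influence functions is the orthogonal complement of $N$ in $H$. The supremum of $\langle\psi,h\rangle^2/\|\psi\|^2$ over their span is therefore $\operatorname{dist}(h,N)^2$.

(ii) Suppose that $E_{3,1}(h)=0$. Then $h\in N$, and $\rho_{h^*}$ is real for $h^*=h-ch_1$ as above. We still have $h^*(x)=o(x^{-4})$.

Since $x^{-4}$ is a linear combination of $h_0,\dots,h_4$, we have $E[X^{-4}e^{-tX}]=O(t^2e^{-w})$ as $t\to\infty$. Splitting the range of integration as in the proof of Theorem 2(ii), we get $e^{w}E[h^*(X)e^{-tX}]=o(t^2)$. By Lemma 1 this function is constant, and it vanishes at $t=0$. So $h^*=0$, which contradicts $\tilde h\neq0$.

(iii) By (10), every influence function of type $(2,2)$ is a difference of two of type $(2,1)$. Hence $E_{2,2}=E_{2,1}$.

For $h=2h_3-3h_2$, formula (12) gives $\pi\Psi_h(p)=2p^3-3p^2$. If $p_1+p_2+p_3=1$, then
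$$\sum_{i=1}^3\Psi_h(p_i)-\Psi_h(1)=\frac{6}{\pi}\,p_1p_2p_3 .$$
This vanishes on type $(2,1)$, and is positive when all three weights are positive. ∎
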